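# AN ALON–BOPPANA THEOREM for EACH LEVEL of the LASSERRE HIERARCHY for the MAX-CUT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Key words:** Max-cut problem, semidefinite relaxations, second lifting, girth, Ramanujan graphs.

**Abstract**

We study the lifted semidefinite programming, SDP, bounds for the Max-Cut problem on $d$-regular graphs. Fix a degree $d\ge3$ and a level $k$ of the Lasserre hierarchy, and normalize the bound by the number of edges. We prove that, asymptotically, its minimum over graphs of large girth equals its maximum over nearly Ramanujan graphs. The lower bound requires no randomness and no expansion. It follows that each level has a limit $\beta_k(d)$ on random $d$-regular graphs.

We then find the first level whose limit improves on that of the standard SDP bound. With $r=d/2-\sqrt{d-1}$, we have $\beta_k(d)=\beta_1(d)$ if and only if $k\le\lceil r\rceil$ or $r$ is an integer. In particular, the second level improves the limit exactly when $d\le6$. This proves a conjecture of Mohanty, Raghavendra and Xu for $d\ge7$ and shows that it fails for $3\le d\le6$. The main tool is a local-to-global theorem for finitely dependent moment functionals on arbitrary graphs of bounded degree.

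## 1 Introduction

The standard SDP relaxation, MCSDP, of the Max-Cut problem, MC, can be strengthened by lifting it to larger matrix spaces. Anjos and Wolkowicz [1] introduced a second lifting, observed a strict improvement on every test instance, and asked for provable quality estimates. Their relaxation lies between the first two levels of the hierarchy of Lasserre [17].

In this paper we decide when such an improvement persists on large random regular graphs. We do so by proving a result about all regular graphs of large girth. Let $\nu_k(G)$ be the level $k$ bound divided by the number of edges. Let $\lambda(G)$ be the largest modulus of an adjacency eigenvalue, after one copy of $d$ is removed. For fixed $d\ge3$ and $k\ge1$ we prove the min-max formula

$$
\lim_{g\to\infty}\ \inf_{\operatorname{girth}(G)\ge g}\nu_k(G)\;=\;\lim_{\delta\downarrow0}\ \sup_{\lambda(H)\le2\sqrt{d-1}+\delta}\nu_k(H)\;=:\;\beta_k(d), \tag{1.1}
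$$

where $G$ and $H$ range over $d$-regular graphs, see Theorem 4.2. Thus each level obeys an analogue of the Alon–Boppana bound [22], and random regular graphs attain it.

Theorem 5.1 determines all pairs $(d,k)$ with $\beta_k(d)<\beta_1(d)$. For example, on random 100-regular graphs the first 41 levels have the same limit, and level 42 has a smaller one. If $d-1$ is an odd square, then no fixed level improves the limit.

Both results rest on Theorem 2.1, which applies to any graph of bounded degree. Suppose that a candidate solution treats distant variables as independent, and satisfies the semidefinite constraint inside every ball of a large constant radius. Then a small perturbation of it satisfies the semidefinite constraint on the whole graph.

The rest of this section gives notation and earlier work. Section 2 proves the local-to-global theorem. Section 3 constructs solutions on the infinite tree and moves them to finite graphs. Section 4 proves (1.1), and Section 5 treats strict improvement.

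### 1.1 Background

#### 1.1.1 Notation and Preliminaries

We use variables $x_u$, indexed by a set of **sites**, with $x_u^2=1$. We write $x_S=\prod_{u\in S}x_u$, and $\mathcal P_k$ denotes the polynomials of degree at most $k$.

A **functional** of order $2k$ is a linear map $L:\mathcal P_{2k}\to\mathbb R$ with $L(1)=1$. It is **$k$-positive on $W$** if $L(f^2)\ge0$ for all $f\in\mathcal P_k$ in the variables of $W$. We omit $W$ when it contains all sites. Positivity gives the Cauchy–Schwarz inequality, so $|L(x_S)|\le1$ for $S\subseteq W$. A tensor product of positive semidefinite forms is positive semidefinite. Hence a product of $k$-positive functionals on disjoint sets of sites is $k$-positive.

Let $\Psi(t)=\log L(e^{t\cdot x})$, a formal series up to degree $2k$. The **cumulant** of a tuple $\mathbf u=(u_1,\dots,u_s)$, with $1\le s\le2k$ and repetitions allowed, is $\kappa(\mathbf u)=\partial_{u_1}\cdots\partial_{u_s}\Psi(0)$. For distinct sites forming a set $B$ we write $\kappa(B)$. Then

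$$
L(x_S)=\sum_{\Pi\text{ partition of }S}\ \prod_{B\in\Pi}\kappa(B). \tag{1.2}
$$

Conversely, any choice of the numbers $\kappa(B)$ defines a functional by (1.2). On a disjoint union $W_1\sqcup W_2$, the functional is the product of its two restrictions if and only if $\kappa(B)=0$ for all subsets $B$ meeting both parts. In that case $\kappa(\mathbf u)=0$ for all tuples in $W_1\sqcup W_2$ meeting both parts.

For sets $S,S'$ of size at most $k$, define the **centered moment matrix**

$$
M(S,S')=\sum_\Pi\ \prod_{\mathbf u\in\Pi}\kappa(\mathbf u). \tag{1.3}
$$

Here $\Pi$ runs over the partitions of the formal disjoint union $S\sqcup S'$ in which every block meets both $S$ and $S'$. In particular, $M(\emptyset,\emptyset)=1$. The first lemma is the usual formula for Wick products.

**Lemma 1.1** *For $f=\sum_Sf_Sx_S\in\mathcal P_k$, put*

$$
c(A)=\sum_{S\supseteq A}f_S\,L(x_{S\setminus A}). \tag{1.4}
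$$

*Then $L(f^2)=\langle c,Mc\rangle$.*

**Proof.** Compare the coefficients of $s_St_{S'}$ in

$$
L(e^{s\cdot x}e^{t\cdot x})=e^{\Psi(s)}\,e^{\Psi(s+t)-\Psi(s)-\Psi(t)}\,e^{\Psi(t)}.
$$

This gives $L(x_Sx_{S'})=\sum_{A\subseteq S,\,A'\subseteq S'}L(x_{S\setminus A})M(A,A')L(x_{S'\setminus A'})$. ∎

The map $f\mapsto c$ is unitriangular. Therefore $L$ is $k$-positive on $W$ if and only if $M_W\succeq0$, where $M_W$ is the principal submatrix indexed by subsets of $W$.

For $0<\tau<1$, define the **damped** functional $L^\tau(x_S)=\tau^{|S|}L(x_S)$. Its set cumulants are $\tau^{|B|}\kappa(B)$.

**Lemma 1.2** *If $L$ is $k$-positive on $W$, then the centered moment matrix of $L^\tau$ satisfies $M_W\succeq(1-\tau^2)^kI$.*

**Proof.** Let $\zeta_u$ be independent signs of mean $\tau$. Put $s=\sqrt{1-\tau^2}$ and $\chi_u=(\zeta_u-\tau)/s$. For $f\in\mathcal P_k$ in the variables of $W$,

$$
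f(\zeta x)=\sum_A\chi_Af^A(x),\qquad f^A=s^{|A|}\sum_{S\supseteq A}\tau^{|S\setminus A|}f_Sx_S .
$$

The products $\chi_A$ are orthonormal. By Cauchy–Schwarz,

$$
L^\tau(f^2)=\sum_AL\big((f^A)^2\big)\ge\sum_AL(x_Af^A)^2=\sum_As^{2|A|}c(A)^2,
$$

where $c$ is formed from $L^\tau$ as in (1.4). ∎

#### 1.1.2 Max-Cut Problem

Graphs are simple, $d\ge3$, and $q=d-1$. The level $k$ relaxation of MC on $G=(V,E)$ is

$$
\text{MCSDP}_k\qquad
\begin{array}{rll}
\nu_k(G)=&\max&\dfrac1{|E|}\displaystyle\sum_{uv\in E}L\Big(\frac{1-x_ux_v}2\Big)\\[2mm]
&\text{s.t.}&L\text{ is a $k$-positive functional on }V.
\end{array}
$$

It is also called the sum-of-squares relaxation of degree $2k$. Level one is MCSDP, with $X_{uv}=L(x_ux_v)$. For $d$-regular $G$ we have

$$
\nu_k(G)\le\nu_1(G)\le\frac12+\frac{\lambda(G)}{2d}. \tag{1.5}
$$

The second lifting of [1] lies between levels one and two. So does the tighter lifting of [2], which implies the triangle inequalities. Theorem 3.1 of [1] asserts a strict improvement whenever MCSDP has a gap. That assertion has exceptions: on $K_5$ the first two levels both give $25/4$ edges, while the maximum cut is $6$, see [12, 18]. Our concern is with improvements proportional to $|E|$.

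Call a vertex **$h$-tree-like** if its ball of radius $h$ induces a tree. A sequence of $d$-regular graphs is **locally tree-like** if, for each $h$, the fraction of such vertices tends to one. It is **nearly Ramanujan** if $\limsup\lambda(G_n)\le2\sqrt q$. Uniformly random $d$-regular graphs have both properties in probability [7, 11]. For each fixed $g$, they also have girth at least $g$ with probability bounded away from zero [7].

On random regular graphs, $\nu_1$ tends to $\frac12+\sqrt q/d$, see [8, 20]. The true cut fraction is $\frac12+(0.763\ldots+o_d(1))/\sqrt d$, see [10]. For level two, Mohanty, Raghavendra and Xu [19, Theorem 1.5] proved the lower bound

$$
\frac12+\frac{\sqrt q}{d}\Big(1-\varepsilon-\frac{C(\varepsilon)}{\sqrt d}\Big).
$$

They conjectured that $\nu_2$ tends to $\frac12+\sqrt q/d$ for every $d$ [19, footnote 2]. Lower bounds at higher levels are known for independent sets in sparse Erdős–Rényi graphs [15].

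The idea of hiding a covering of a Ramanujan graph in a random regular graph is due to Bandeira et al. [3] and to Kunisky and Yu [16]. They obtain conditional hardness results, and unconditional results for the local statistics SDP of [4] in degree two. Nagda, Raghavan and Thakurta [21] give better base graphs for $d=3,4$, as well as certificates that beat (1.5) in these degrees. They also point out the special role of odd squares $d-1$.

Our truncation of cumulants is in the spirit of pseudo-calibration [5]. The separation into clusters in Lemma 2.2 is borrowed from the theory of many-body Schrödinger operators [9], and Lemma 3.2 is a multi-point form of Haagerup's inequality [13].

## 2 From Local to Global Positivity

In this section the sites are the vertices of a finite graph. A functional is **$R$-dependent** if $L(x_Sx_{S'})=L(x_S)L(x_{S'})$ whenever $\operatorname{dist}(S,S')>R$ and $|S|+|S'|\le2k$.

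**Theorem 2.1** *For all positive integers $\Delta,k,R$ and all $\varepsilon>0$ there is an $\ell$ with the following property. Suppose that the graph has maximum degree at most $\Delta$, and that $L$ is $R$-dependent and $k$-positive on every ball of radius $\ell$. Then there is a $k$-positive functional $L'$ with*

$$
|L'(x_S)-L(x_S)|\le\varepsilon\qquad\text{for all }|S|\le2k.
$$

The matrix $M$ may have negative eigenvalues of constant size. We show that they come from directions that are thinly spread over the graph. We then remove them by a Gaussian perturbation of the cumulants in those directions.

### 2.1 The negative directions

Put $\rho=2kR$ and take $\ell\ge\rho$. A set of at most $2k$ sites with diameter greater than $\rho$ splits into two parts at distance greater than $R$. Hence tuples of diameter greater than $\rho$ have cumulant zero. Also, every moment is a product of moments within balls, and so has modulus at most one.

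Replace $L$ by $L^\tau$, where $1-\tau^{2k}\le\varepsilon/2$. These facts remain true, and Lemma 1.2 gives

$$
M_W\succeq\gamma I\quad\text{for every ball $W$ of radius }\ell,\qquad\gamma=(1-\tau^2)^k. \tag{2.1}
$$

By (1.3), $M(S,S')\ne0$ implies that each of $S,S'$ lies in the $\rho$-neighborhood of the other. So the absolute row sums of $M$, and hence $\|M\|$, are at most some $\Lambda=\Lambda(\Delta,k,R)\ge1$.

Put $\gamma_0=(\gamma/2)^k$. Choose an integer $J$ with $2\Lambda k/\sqrt J\le\gamma_0/4$, and put $D=4^J\rho$. The **scales** are the $J$ numbers $t=4^j\rho$, $0\le j<J$. In this section, $C$ denotes constants depending only on $\Delta,k,R,\varepsilon$.

For a scale $t$, let $\mathcal C_t$ be the family of nonempty sets of size at most $k$ and diameter at most $t$. Let $K_t$ be the principal submatrix of $M$ indexed by $\mathcal C_t$. Let $P_t$ be the spectral projection of $K_t$ for $(-\infty,\gamma/2)$, and let $e_B$ denote a unit coordinate vector.

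**Lemma 2.1** *Let $\eta>0$. If $\ell$ is large enough in terms of $\Delta,k,R,\varepsilon,\eta$, then $\|P_te_B\|\le\eta$ for all $t$ and all $B\in\mathcal C_t$.*

**Proof.** Suppose that $\ell\ge D+N\rho$, and let $W$ be the ball of radius $\ell$ about a site of $B$. Let $K'$ be the principal submatrix of $K_t$ indexed by subsets of $W$. Its spectrum lies in $[\gamma,\Lambda]$ by (2.1). The vectors $K_t^ie_B$, $i\le N$, are supported on subsets of $W$. Therefore

$$
(\Lambda-\gamma/2)^N\|P_te_B\|\le\|(\Lambda I-K_t)^Ne_B\|=\|(\Lambda I-K')^Ne_B\|\le(\Lambda-\gamma)^N.
$$

Take $N$ large. ∎

Let $c$ be indexed by sets of size at most $k$, and extend it by zero to larger sets. For a set $A$, define $\partial^t_Ac\in\mathbb R^{\mathcal C_t}$ by

$$
(\partial_A^tc)(B)=\begin{cases}c(A\cup B),&A\cap B=\emptyset,\\0,&\text{otherwise.}\end{cases}
$$

**Lemma 2.2** *If $\eta$ in Lemma 2.1 is small enough, then for every $c$,*

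$$
\langle c,Mc\rangle\ge\frac{\gamma_0}4\|c\|^2-4\Lambda^k\sum_t\sum_A\|P_t\partial^t_Ac\|^2. \tag{2.2}
$$

**Proof.** Call $S$ *separated at scale $t$* if no two of its sites have distance in $(t,4t]$. A set of size at most $k$ fails to be separated for at most $k^2$ scales. So we can fix a scale $t$ for which the restriction $c'$ of $c$ to separated sets satisfies $\|c-c'\|^2\le k^2\|c\|^2/J$. By the choice of $J$,

$$
\|c'\|^2\ge\tfrac34\|c\|^2,\qquad\langle c,Mc\rangle\ge\langle c',Mc'\rangle-\tfrac14\gamma_0\|c\|^2. \tag{2.3}
$$

On a separated set, being at distance at most $t$ is an equivalence relation. We call its classes *clusters*. They belong to $\mathcal C_t$ and have mutual distances greater than $4t$.

Let $S,S'$ be separated, and consider a nonzero term of (1.3). Each block has diameter at most $\rho\le t$, so it joins one cluster of $S$ to one cluster of $S'$. A cluster cannot be joined to two different clusters, since those two would be within distance $3t$. The blocks therefore define a bijection between the clusters. It follows that $M(S,S')=0$ unless both sets have the same number $j$ of clusters, and in that case

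$$
M(S,S')=\sum_{\omega\in\mathfrak S_j}\prod_{i=1}^jK_t(S_i,S'_{\omega(i)}). \tag{2.4}
$$

Define a symmetric tensor $\Phi_j$ on $\mathcal C_t^{\,j}$ as follows. Put $\Phi_j(S_1,\dots,S_j)=c(S_1\cup\dots\cup S_j)/\sqrt{j!}$ when the $S_i$ have mutual distances greater than $4t$, and zero otherwise. By (2.4),

$$
\|c'\|^2=\sum_{j=0}^k\|\Phi_j\|^2,\qquad\langle c',Mc'\rangle=\sum_{j=0}^k\langle\Phi_j,K_t^{\otimes j}\Phi_j\rangle .
$$

Let $P_t^{(i)}$ denote $P_t$ acting on the $i$th factor. In an eigenbasis of $K_t$ one sees that

$$
K_t^{\otimes j}\succeq\gamma_0I-2\Lambda^k\sum_{i=1}^jP_t^{(i)}.
$$

Write $\partial_A^tc=F_A+N_A$, where $F_A$ is the part supported on sets at distance greater than $4t$ from $A$. By symmetry of $\Phi_j$, the sum $\sum_i\|P_t^{(i)}\Phi_j\|^2$ equals the sum of $\|P_tF_A\|^2$ over separated sets $A$ with $j-1$ clusters. Hence

$$
\langle c',Mc'\rangle\ge\gamma_0\|c'\|^2-4\Lambda^k\sum_A\Big(\|P_t\partial_A^tc\|^2+\|P_tN_A\|^2\Big). \tag{2.5}
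$$

Each $N_A$ has at most $C$ nonzero entries, so $\|P_tN_A\|^2\le C\eta^2\|N_A\|^2$ by Lemma 2.1. Moreover, $\sum_A\|N_A\|^2\le2^k\|c\|^2$. For small $\eta$, the terms $N_A$ thus cost at most $\gamma_0\|c\|^2/4$ in (2.5). Now use (2.3). ∎

### 2.2 A Gaussian correction

We use two standard facts about a polynomial $h$ of degree at most $k$ in independent standard Gaussians, see e.g. [14]:

$$
\mathbb E\|\nabla h\|^2\le k\,\mathbb Eh^2,\qquad\|h\|_{L^4}\le3^{k/2}\|h\|_{L^2}. \tag{2.6}
$$

**Proof of Theorem 2.1.** Take independent standard Gaussian vectors $g_t\in\mathbb R^{\mathcal C_t}$, one for each scale. Put

$$
\xi=\sigma\sum_tP_tg_t,\qquad\sigma^2=32k\Lambda^k/\gamma_0,
$$

extending each summand by zero to all sets. By Lemma 2.1, $\mathbb E\xi_B^2\le J\sigma^2\eta^2$. We may assume $\eta\le1$.

Let $L_\xi$ be the functional with set cumulants $\kappa(B)+\xi_B$, and let $M_\xi$ be its centered moment matrix. Define $L'=\mathbb EL_\xi$. By (1.2), the moments of $L'$ differ from those of the damped functional by at most $C\eta$. This is at most $\varepsilon/2$ for small $\eta$.

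It remains to prove positivity. Fix $f\in\mathcal P_k$, and form $c_\xi$ from $f$ and $L_\xi$ by (1.4). Then

$$
L'(f^2)=\mathbb E\langle c_\xi,M_\xi c_\xi\rangle .
$$

Each $c_\xi(A)$ is a polynomial of degree at most $k$ in the Gaussians. By (1.2), the derivative of $L_\xi(x_S)$ with respect to $\xi_B$ is $L_\xi(x_{S\setminus B})$ if $B\subseteq S$, and zero otherwise. Consequently,

$$
\nabla_{g_t}c_\xi(A)=\sigma P_t\partial_A^tc_\xi .
$$

So the error term in (2.2) is a squared gradient. The first inequality of (2.6) gives

$$
\mathbb E\langle c_\xi,Mc_\xi\rangle\ge\Big(\frac{\gamma_0}4-\frac{4k\Lambda^k}{\sigma^2}\Big)\mathbb E\|c_\xi\|^2=\frac{\gamma_0}8\,\mathbb E\|c_\xi\|^2. \tag{2.7}
$$

The functional $L_\xi$ is $D$-dependent for every $\xi$. Hence each row of $M_\xi-M$ has at most $C$ entries that are not identically zero. Each such entry is a polynomial without constant term in boundedly many $\xi_B$, with bounded degree and coefficients. Its $L^2$ norm is therefore at most $C\eta$. By Hölder's inequality and the second inequality of (2.6),

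$$
\begin{aligned}
\big|\mathbb E\langle c_\xi,(M_\xi-M)c_\xi\rangle\big|
&\le\sum_{S,S'}\|(M_\xi-M)(S,S')\|_{L^2}\|c_\xi(S)\|_{L^4}\|c_\xi(S')\|_{L^4}\\
&\le C\eta\,\mathbb E\|c_\xi\|^2 .
\end{aligned}
$$

Choose $\eta$ so that also $C\eta\le\gamma_0/8$, and then choose $\ell$ by Lemma 2.1. Together with (2.7), this gives $L'(f^2)\ge0$. ∎

## 3 Liftings on the Regular Tree

Let $\mathbb T$ be the infinite $d$-regular tree. We place $b$ sites at each vertex. For a set or tuple of sites, $e(\cdot)$ denotes the number of edges in its **hull**, the smallest subtree containing the underlying vertices.

### 3.1 Star models

A **star model** consists of:

- a finite set $\Xi$ of half-edge states, with an involution $a\mapsto\bar a$;
- a strictly positive probability vector $\pi$ on $\Xi$ with $\pi(\bar a)=\pi(a)$;
- a permutation invariant *signed* measure $m$ on $\Xi^d$ whose one-coordinate marginals equal $\pi$;
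- a labelling $\phi:\Xi\to\{\pm1\}^b$ with $\phi(a_1)=\dots=\phi(a_d)$ on the support of $m$.

For $0\le p\le1$, put $J_p(a,a')=1-p+p\,\mathbf 1[a'=\bar a]/\pi(a)$. Let $U$ be a finite subtree, and assign a state $a_{v,e}$ to each $v\in U$ and each of the $d$ edges $e$ at $v$. Give this assignment the weight

$$
\prod_{v\in U}m\big((a_{v,e})_{e\ni v}\big)\prod_{e=uv\in E(U)}J_p(a_{u,e},a_{v,e}). \tag{3.1}
$$

Since $\sum_{a'}J_p(a,a')\pi(a')=1$, summing out a leaf gives the weights of the smaller subtree. Let the $b$ variables at $v$ take the value $\phi(a_{v,e})$. Then (3.1) defines a functional $L_p$ of every order, invariant under the automorphisms of $\mathbb T$.

We call the model **$k$-positive** if $L_1$ is. In that case every $L_p$ is $k$-positive. Indeed, expanding $J_p=pJ_1+(1-p)$ writes (3.1) as a convex combination of products of copies of $L_1$ on disjoint subtrees.

Let $m_2$ be the two-coordinate marginal of $m$. The **transfer matrix** is $Z(a,a')=m_2(\bar a,a')/\pi(a)$. It satisfies $Z\mathbf 1=\mathbf 1$ and $\pi^TZ=\pi^T$. The **rate** $\theta_0$ of the model is the spectral radius of $Z-\mathbf 1\pi^T$.

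**Lemma 3.1** *If $p\theta_0<\theta<1$, then the set cumulants of $L_p$ satisfy $|\kappa(B)|\le C\theta^{e(B)}$ for $|B|\le2k$, with $C$ independent of $B$.*

**Proof.** Cut the hull of $B$ into paths at its branch vertices and at the vertices carrying sites of $B$. There are at most $4k$ paths. Sum out the interior vertices of the $j$th path, which has length $l_j$. This leaves the kernel

$$
\big(pZ+(1-p)\mathbf 1\pi^T\big)^{l_j-1}J_p=\mathbf 1\mathbf 1^T+z_j
$$

between its end half-edges. The entries of $z_j$ are $O(\theta^{l_j})$, and $z_j$ has $\pi$-mean zero in each variable.

Replace $z_j$ by $t_jz_j$. Then $\kappa(B)$ becomes a polynomial in the $t_j$ of bounded degree. The coefficient of $\prod t_j^{n_j}$ is $O(\prod\theta^{n_jl_j})$.

If some $t_j=0$, the weights factor into two signed measures of mass one, and each side carries a site of $B$. The cumulant then vanishes. So every monomial has all $n_j\ge1$. Setting all $t_j=1$ gives the bound. ∎

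### 3.2 Truncation

**Lemma 3.2** *Let $0<\theta<q^{-1/2}$. The kernel $\theta^{e(\mathbf u,\mathbf v)}$, indexed by nonempty tuples $\mathbf u,\mathbf v$ of length at most $k$, defines a bounded operator on $\ell^2$.*

**Proof.** We may fix the two lengths and take $b=1$. Fix an end of $\mathbb T$, so that every vertex has one parent and $q$ children.

Let $s=e(\mathbf u,\mathbf v)$, and let $o$ be the highest vertex of the joint hull. Put $i=s-e(\mathbf u,o)$ and $j=s-e(\mathbf v,o)$. The hulls of $(\mathbf u,o)$ and $(\mathbf v,o)$ cover the joint hull, so $i+j\le s$.

Consider the $0/1$ matrix of pairs with given $(s,i,j)$. For fixed $\mathbf u$, there are at most $s+1$ choices of $o$. Add the entries of $\mathbf v$ to the hull of $(\mathbf u,o)$ one at a time. Each is the end of a descending path, possibly empty, from the current subtree. There are at most $(s+1)^2$ choices for the start and the length of each path, and the lengths sum to $i$.

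Thus the row sums are at most $(s+1)^{2k+1}q^i$. Likewise the column sums are at most $(s+1)^{2k+1}q^j$. The norm of the matrix is therefore at most $(s+1)^{2k+1}q^{s/2}$. Summing over $(s,i,j)$ bounds the norm of the kernel by $\sum_s(s+1)^{2k+3}(\theta\sqrt q)^s<\infty$. ∎

**Lemma 3.3** *Let $L$ be a functional on $\mathbb T$ with $M\succeq\gamma I$, $\gamma>0$. Suppose that $|\kappa(B)|\le C\theta^{e(B)}$ for some $0<\theta<q^{-1/2}$. Define $L^{[R]}$ by setting $\kappa(B)=0$ whenever $\operatorname{diam}B>R$. Then $L^{[R]}$ is $k$-positive for all large $R$.*

**Proof.** We first extend the bound to a tuple $\mathbf u$ with repetitions. Let $W$ be its set of sites. The cumulant $\kappa(\mathbf u)$ is a universal polynomial in the numbers $\kappa(B)$, $B\subseteq W$.

Each edge of the hull splits $W$ into two nonempty parts. The polynomial vanishes identically when all $\kappa(B)$ with $B$ meeting both parts are set to zero. Hence, in every monomial, the hulls of the sets $B$ cover all edges of the hull of $W$. It follows that $|\kappa(\mathbf u)|\le C'\theta^{e(\mathbf u)}$ for both $L$ and $L^{[R]}$, uniformly in $R$.

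The two cumulants agree when $e(\mathbf u)\le R$. Choose $\theta<\theta_1<q^{-1/2}$. Then their difference is at most $2C'(\theta/\theta_1)^R\theta_1^{e(\mathbf u)}$. By Lemma 3.2, the kernels $\kappa(\mathbf u,\mathbf v)$ are bounded operators, and those of $L^{[R]}$ converge in norm to those of $L$.

On ordered tuples, (1.3) is a finite sum of tensor products of these kernels, up to permutations of coordinates. The matrix indexed by sets is a submatrix of it. So $\|M^{[R]}-M\|\to0$, and Lemma 1.1 completes the proof. ∎

### 3.3 Transfer to finite graphs

**Theorem 3.1** *Take a $k$-positive star model, a number $p\in[0,1]$ with $p\theta_0<q^{-1/2}$, and $\varepsilon>0$. There is an $h$ such that every $d$-regular graph $G$, with $b$ sites at each vertex, has a $k$-positive functional $L'$ with the following property. On the sites of any edge whose ends are $h$-tree-like, the moments of $L'$ are within $\varepsilon$ of those of $L_p$ on an edge of $\mathbb T$.*

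**Proof.** Damp $L_p$ so that its moments of degree at most $2k$ change by at most $\varepsilon/2$, and call the result $L$. By Lemmas 1.2, 3.1 and 3.3, some $L^{[R]}$ with $R\ge1$ is $k$-positive. It has the same moments as $L$ on each edge.

Join two sites of $G$ if their vertices are equal or adjacent. Take $\ell\ge R$ from Theorem 2.1, with $\Delta=b(d+1)$ and error $\varepsilon/2$. Put $h=4\ell$, and call a site *good* if its vertex is $h$-tree-like. The ball of radius $2\ell$ about such a vertex embeds isometrically in $\mathbb T$.

For a set $B$ of good sites with diameter at most $R$, let $\kappa_G(B)$ be the cumulant of $L$ on an isometric copy of $B$ in $\mathbb T$. This is well defined, since an isometry between finite subsets of $\mathbb T$ extends to an automorphism. Set all other set cumulants to zero. The resulting functional $L_G$ is $R$-dependent.

A ball of radius $\ell$ that contains a good site lies within distance $2\ell$ of that site. So on any ball of radius $\ell$, the functional $L_G$ is the product of a restriction of $L^{[R]}$ on the good sites and independent uniform signs on the others. It is therefore $k$-positive on each such ball. Apply Theorem 2.1. ∎

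## 4 The Limit of Each Lifting

We now move a level $k$ solution from a fixed graph $H$ to all graphs of large girth, without lowering $k$.

**Theorem 4.1** *Let $H$ be $d$-regular, and suppose that $\lambda:=\max\{\lambda(H),2\sqrt q\}<d$. For every $k$ and every locally tree-like sequence of $d$-regular graphs $G_n$,*

$$
\liminf_n\nu_k(G_n)\ge\frac{2\sqrt q}{\lambda+\sqrt{\lambda^2-4q}}\;\nu_k(H). \tag{4.1}
$$

**Proof.** Let $\Xi$ be the set of directed edges of $H$, with reversal as the involution and $\pi$ uniform. To sample from $m$, choose a uniform vertex of $H$ and list its outgoing edges in random order. Let $\phi$ encode the tail of an edge in $b$ bits. Since $m$ is a probability measure, this model is positive at every level.

The matrix $qZ$ is the nonbacktracking matrix of $H$. By the Ihara–Bass formula [6], its characteristic polynomial is

$$
(t^2-1)^{|E(H)|-|V(H)|}\prod_\mu(t^2-\mu t+q),
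$$

where $\mu$ runs over the adjacency eigenvalues. Hence $\theta_0\le(\lambda+\sqrt{\lambda^2-4q})/(2q)$. So $p\theta_0<q^{-1/2}$ for every $p\ge0$ smaller than the factor in (4.1). Fix such a $p$, and let $L'$ be the functional on $G_n$ given by Theorem 3.1 at level $kb$.

Extend the decoding of $\phi$ to a map $\{\pm1\}^b\to V(H)$. Let $I_{v,w}$ be the indicator that the bits at $v$ decode to $w$. This is a polynomial of degree at most $b$. Let $L_H$ be optimal for $\text{MCSDP}_k$ on $H$, in variables $z_w$. Substitute

$$
x_v\mapsto\sum_{w\in V(H)}I_{v,w}\,z_w .
$$

The right side has square one. The substitution is thus a ring homomorphism, and it maps $\mathcal P_k$ into $\mathcal P_{kb}\otimes\mathcal P_k$. Composing it with $L'\otimes L_H$ gives a $k$-positive functional on $V(G_n)$.

Under $L_p$, the ends of an edge decode to a uniform edge of $H$ with probability $p$. Otherwise they decode to independent vertices. We always have $L_H(1-z_wz_{w'})\ge0$. So an edge of $G_n$ with $h$-tree-like ends contributes at least $p\,\nu_k(H)-C_H\varepsilon$ to the objective. Every other edge contributes a nonnegative amount. Let $n\to\infty$, then $\varepsilon\to0$, and then let $p$ increase to the factor in (4.1). ∎

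Define $\beta_k(d)$ as the limit of suprema in (1.1).

**Theorem 4.2** *Fix $d\ge3$ and $k\ge1$, and let $G_n$ be $d$-regular graphs.*

1. *If the sequence is locally tree-like, then $\liminf\nu_k(G_n)\ge\beta_k(d)$.*
2. *If it is also nearly Ramanujan, then $\nu_k(G_n)\to\beta_k(d)$. For uniformly random $d$-regular graphs this convergence holds in probability.*
3. *The min-max formula (1.1) holds.*

**Proof.**

1. Choose a nearly Ramanujan sequence $H_j$ with $\nu_k(H_j)\to\beta_k(d)$. Apply Theorem 4.1 to each $H_j$ with $j$ large. The factor in (4.1) tends to one.

2. The definition of $\beta_k(d)$ gives $\limsup\nu_k(G_n)\le\beta_k(d)$. Random regular graphs satisfy both hypotheses in probability.

3. By part 1, the left side of (1.1) is at least $\beta_k(d)$. For all $g$ and $\delta>0$, the results of [7, 11] provide a graph with girth at least $g$ and $\lambda(G)\le2\sqrt q+\delta$. This gives the reverse inequality. ∎

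## 5 Strict Improvement

Put

$$
r=\frac d2-\sqrt q=\frac{(\sqrt q-1)^2}2,\qquad\text{so that}\qquad1-\frac rd=\frac12+\frac{\sqrt q}d .
$$

By (1.5), $\beta_k(d)\le1-r/d$. A cut would attain this value if every vertex had exactly $r$ uncut edges. The number $r$ is an integer exactly when $q$ is an odd square. For other degrees we use a signed measure.

### 5.1 A fractional star model

For real $s$, let $\mathcal G_{n,s}$ be the signed measure on $\{0,1\}^n$ with moments

$$
\mathcal G_{n,s}(y_I)=\prod_{i=0}^{|I|-1}\frac{s-i}{n-i}.
$$

For an integer $0\le s\le n$, it is the uniform distribution on vectors with $s$ ones. We need the following theorem of Grigoriev [12].

**Lemma 5.1** *If $0\le k\le n/2$ and $k-1\le s\le n-k+1$, then $\mathcal G_{n,s}(f^2)\ge0$ for all $f$ of degree at most $k$.* ∎

Under $\mathcal G_{d,r}$, one coordinate equals $1$ with probability $r/d\in(0,1)$. Given that its value is $a$, the moment formula shows that the other coordinates have the measure $\mathcal G_{q,r-a}$.

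The **fractional model** has $b=1$. A state is a pair $(\sigma,\sigma')$ of signs, representing the spin of a vertex and that of its neighbor. The involution swaps the two signs, and $\phi(\sigma,\sigma')=\sigma$. Under $m$, the spin $\sigma$ is uniform. Independently of it, the indicators $y_i=\mathbf 1[\sigma'_i=\sigma]$ have the measure $\mathcal G_{d,r}$.

We compute the rate. On the span of $1$ and $\sigma\sigma'$, the matrix $Z$ has eigenvalues $1$ and $-1/q$. On the span of $\sigma$ and $\sigma'$ it acts by

$$
Z\sigma=\sigma',\qquad qZ\sigma'=-2\sqrt q\,\sigma'-\sigma,
$$

and has the double eigenvalue $-q^{-1/2}$. Thus $\theta_0=q^{-1/2}$.

**Lemma 5.2** *The fractional model is $k$-positive if $k\le\lceil r\rceil$ or $r$ is an integer.*

**Proof.** If $r$ is an integer, then $m$ is a probability measure. Otherwise it suffices to take $k=\lceil r\rceil$. By Lemma 5.1, $\mathcal G_{d,r}$ is positive at level $k$, while $\mathcal G_{q,r}$ and $\mathcal G_{q,r-1}$ are positive at level $k-1$.

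For an edge $e=uv$, write $y_e=(1+x_ux_v)/2$. Under $L_1$, any one spin is uniform and independent of the edge variables. Given $y_e$, the edge variables on the two sides of $e$ are independent.

Fix an end of $\mathbb T$. Let $\mathcal Q_j(v)$ be the span of the products of at most $j$ factors $x_ux_v$, where $u$ is $v$ or a descendant of $v$. Let $y_0$ be the variable of the edge from $v$ to its parent. We claim that

$$
L_1(f^2)\ge0\qquad\text{for all }f\in\mathcal Q_k(v)+y_0\mathcal Q_{k-1}(v). \tag{5.1}
$$

This implies the lemma. Indeed, any finite set of vertices lies below some $v$, and after $x_v$ is fixed, a polynomial of degree at most $k$ in their spins belongs to $\mathcal Q_k(v)$.

We prove (5.1) by induction on the depth of the descendants used. At depth zero, $f$ depends only on $y_0$, which has a true probability distribution.

Let $w_1,\dots,w_q$ be the children of $v$, with edge variables $y_i$ and signs $s_i=2y_i-1$. Then $f$ is a linear combination of terms

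$$
y_0^{j_0}\prod_{i=1}^qs_i^{j_i}h_i,\qquad h_i\in\mathcal Q_{j_i}(w_i),\qquad\sum_{i=0}^qj_i\le k. \tag{5.2}
$$

Let $E_i$ integrate out the edge variables below $w_i$, given $y_i$. For $h\in\mathcal Q_{k-1}(w_i)$, apply the induction hypothesis to $y_ih$ and to $(1-y_i)h$. This shows that, for each value of $y_i$,

$$
h\mapsto E_i(h^2)\quad\text{is positive semidefinite on }\mathcal Q_{k-1}(w_i). \tag{5.3}
$$

For $I\subseteq\{1,\dots,q\}$, put $f_I=\prod_{i\in I}(1-E_i)\prod_{i\notin I}E_i\,f$. These components are orthogonal, so $L_1(f^2)=\sum_IL_1(f_I^2)$. A term (5.2) contributes to $f_I$ only if $j_i\ge1$ for all $i\in I$. Hence $f_I$ has degree at most $k-|I|$ in those variables among $y_0,\dots,y_q$ whose indices are outside $I$.

*Case $|I|\ne1$.* Every contributing term has $j_i\le k-1$ for $i\in I$. Fix a value $a$ of $(y_i)_{i\in I}$. By (5.3), integrating $f_I^2$ over the branches gives a sum of squares of polynomials of degree at most $k-|I|$ in the remaining variables. The indicator of the value $a$ has degree $|I|$ and equals its own square. So $L_1(f_I^2)$ is the $\mathcal G_{d,r}$-integral of a sum of squares of polynomials of degree at most $k$. It is nonnegative.

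*Case $I=\{i\}$.* A term with $j_i=k$ has all other exponents zero. We can therefore write $s_i^kf_I=h+g$, where $h\in\mathcal Q_k(w_i)$ does not depend on $y_0,\dots,y_q$. For each value of $y_i$, the function $g$ has degree at most $k-1$ in the other $q$ edge variables at $v$, with coefficients in $\mathcal Q_{k-1}(w_i)$.

Let $\bar g$ be the mean of $g$ over these $q$ variables, given $y_i$. By conditional independence,

$$
L_1(f_I^2)=L_1\big((h+\bar g)^2\big)+L_1\big((g-\bar g)^2\big).
$$

The first term is nonnegative by the induction hypothesis at $w_i$. For the second, condition on $y_i=a$. The resulting form is the tensor product of (5.3) and the level $k-1$ form of $\mathcal G_{q,r-a}$. It is positive semidefinite. ∎

### 5.2 The first level that improves

**Theorem 5.1** *Let $d\ge3$ and $k\ge1$. If $k\le\lceil r\rceil$ or $d-1$ is an odd square, then*

$$
\beta_k(d)=\beta_1(d)=\frac12+\frac{\sqrt{d-1}}d .
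$$

*In all other cases, $\beta_k(d)<\beta_1(d)$.*

**Proof.** In the first case, Lemma 5.2 lets us apply Theorem 3.1 to the fractional model with any $p<1$. Under $L_p$, an edge has cut value $p(1-r/d)+(1-p)/2$. Letting $p\to1$ and using Theorem 4.2(2), we get $\beta_k(d)\ge1-r/d$. This matches (1.5).

Now suppose that $r$ is not an integer and that $k\ge j:=\lceil r\rceil+1$. Let $H$ satisfy $\lambda(H)\le\lambda=2\sqrt q+\delta$, and put $r'=r-\delta/2$. Let $L$ be $k$-positive on $H$. Write $N=N_v=\sum_{e\ni v}y_e$ for the number of uncut edges at $v$, and let $\bar L$ denote $L$ averaged over $v$. The objective value is $1-\bar L(N)/d$.

Let $Q=A_H+\lambda I$, where $A_H$ is the adjacency matrix. Then $0\preceq Q\preceq(d+\lambda)I$, so $Q^2\preceq(d+\lambda)Q$. Since $x_v(Qx)_v=2(N_v-r')$, this gives

$$
\bar L\big((N-r')^2\big)\le(d-r')\,\bar L(N-r'). \tag{5.4}
$$

A polynomial of degree at most $k$ in the edge variables at $v$ belongs to $\mathcal P_k$ after multiplication by $x_v^k$. So $L$ is nonnegative on the squares of such polynomials. Let $F(t)=t(t-1)\cdots(t-j+1)$. Then $F(N_v)=j!\sum_{|I|=j}y_I^2$, and hence $\bar L(F(N))\ge0$. On the other hand, $F(r)<0$.

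Write $F(t)=F(r')+(t-r')F_1(t)$. The moments of $L$ are bounded by one, so $\bar L(F_1(N)^2)\le C_d$ for $\delta\le1$. For small $\delta$ we have $F(r')<0$. Cauchy–Schwarz and (5.4) then give

$$
F(r')^2\le C_d\,(d-r')\,\bar L(N-r').
$$

Letting $\delta\to0$ yields

$$
\beta_k(d)\le1-\frac rd-\frac{F(r)^2}{C_d\,d\,(d-r)}<\beta_1(d).
$$

∎

### 5.3 The second lifting

**Corollary 5.1** *For $d\ge7$ we have $\beta_2(d)=\beta_1(d)$. For $3\le d\le6$,*

$$
\beta_2(d)\le1-\frac r{d-1+r}<\beta_1(d). \tag{5.5}
$$

*Moreover, $\beta_k(5)=8/9$ for every $k\ge2$.*

**Proof.** We have $r>1$ for $d\ge7$, and $0<r<1$ for $3\le d\le6$. The first claim follows from Theorem 5.1.

At level two, $\bar L(N^2)\ge\bar L(N)$. Substituting this in (5.4) gives $\bar L(N)\ge dr'/(d-1+r')$. Letting $\delta\to0$ proves (5.5).

For $d=5$, the bound in (5.5) is $8/9$. To attain it, use the states $(+,-)$, $(-,+)$, $(-,-)$, with $\pi=(4/9,4/9,1/9)$. With probability $4/9$, a vertex has spin $+$ and all its neighbors have spin $-$. With probability $5/9$, it has spin $-$ and exactly one neighbor, chosen uniformly, has spin $-$. This is a probability measure, and it cuts $8/9$ of the edges. The matrix

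$$
4Z=\begin{pmatrix}0&3&1\\4&0&0\\0&4&0\end{pmatrix}
$$

has characteristic polynomial $(t-4)(t+2)^2$. So $\theta_0=q^{-1/2}$, and Theorem 3.1 applies for every $k$ and every $p<1$. ∎

The proof of (5.5) uses only MCSDP and the triangle inequalities, since $4y_{vu}y_{vw}=1+x_vx_u+x_vx_w+x_ux_w$. So the tighter lifting of [2] also gives an improvement of order $|E|$ on random regular graphs exactly when $d\le6$.

| $d$ | $\beta_1(d)$ | $\beta_2(d)$ | First improving level |
|---|---|---|---|
| 3 | 0.9714 | $\le0.9589$ | 2 |
| 4 | 0.9330 | $\le0.9181$ | 2 |
| 5 | $9/10$ | $8/9$ | 2 |
| 6 | 0.8727 | $\le0.8675$ | 2 |
| 7 | 0.8499 | $\beta_1(d)$ | 3 |
| 10 | $4/5$ | $\beta_1(d)$ | none |
| 100 | 0.5995 | $\beta_1(d)$ | 42 |

Table 1: Limiting bounds per edge on random $d$-regular graphs. The last column is the least $k$ with $\beta_k(d)<\beta_1(d)$.

Finally we return to the original relaxation MCPSDP3 of [1]. In vector form, on $n$ vertices, it asks for unit vectors $v_0$ and $v_{ij}=v_{ji}$ with $v_{ii}=v_0$ and

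$$
\sum_l\langle v_{il},v_{lj}\rangle=nX_{ij}\quad(i\ne j),\qquad X_{ij}:=\langle v_0,v_{ij}\rangle. \tag{5.6}
$$

Its objective is that of MCSDP, evaluated at $X$.

**Proposition 5.1** *For every $d\ge3$, the MCPSDP3 bound per edge tends to $\beta_1(d)$ along any locally tree-like, nearly Ramanujan sequence.*

**Proof.** The bound is at most $\nu_1$ by [1, Lemma 3.2]. For the lower bound we start from the usual truncated waves, see [8, 20]. Assign to vertex $i$ the vector with entries $(-q^{-1/2})^{\operatorname{dist}(i,l)}$ for $\operatorname{dist}(i,l)\le h$ and zero elsewhere, and normalize it.

On a $1-o(1)$ fraction of the edges, the inner product is $-2hq^{-1/2}/(1+hd/q)$. This tends to $-2\sqrt q/d$ as $h\to\infty$. Mix the Gram matrix with a small multiple of the identity. We obtain a matrix $X\succeq\gamma I$ with unit diagonal, with value as close to $\beta_1(d)$ as desired, and with $X_{ij}=0$ beyond some distance $R$. Here $\gamma$ and $R$ do not depend on $n$.

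Call a pair *far* if its distance exceeds $2R$. Let $n_{ij}=n-O(1)$ be the number of vertices far from both $i$ and $j$. Put

$$
X'_{ii}=1,\qquad X'_{ij}=\frac{nX_{ij}-(X^2)_{ij}}{n_{ij}}\quad(i\ne j).
$$

Then $X'$ vanishes on far pairs and $\|X'-X\|=O(1/n)$. For large $n$, it is therefore the Gram matrix of unit vectors $u_i$.

For far pairs, set $v_{il}=(u_i\otimes u_l+u_l\otimes u_i)/\sqrt2$. For the other pairs, set $v_{il}=X_{il}v_0+(1-X_{il}^2)^{1/2}e_{\{i,l\}}$, where $v_0$ and the $e_{\{i,l\}}$ are new orthonormal vectors. The sum in (5.6) equals $(X^2)_{ij}+n_{ij}X'_{ij}=nX_{ij}$. ∎

## 6 Conclusion

For fixed $d$ and $k$, large girth alone forces the level $k$ bound of a $d$-regular graph to be asymptotically at least that of every $d$-regular Ramanujan graph. This gives a limit for each level on random regular graphs. The first level to improve on MCSDP in the limit is $\lceil d/2-\sqrt{d-1}\rceil+1$, unless $d-1$ is an odd square, in which case no fixed level does.

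The girth required by our proof grows very quickly with $k$, and we obtain no rate of convergence in Theorem 4.2. The exact values of $\beta_2(d)$ for $d=3,4,6$ are not determined here. Theorem 2.1 does not assume regularity, and it would be interesting to use it to find an analogue of (1.1) for sparse Erdős–Rényi graphs.
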